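# Dimension-Free Averaging for Balanced Networks of Nonlinear Agents Without Stability Assumptions, with Application to Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the distance between a stochastic consensus network and its discrete averaged model. The agents are scalar and have no drift of their own. Their gains are bounded above and below, and their nonlinearity decays like $1/|x|$ at infinity. They run the local voting protocol with independent random weights of finite variance, delays of at most $\bar d$ steps, and measurement noise of variance at most $\sigma^2$. Suppose that the mean weights satisfy a balance condition and that the step size $\alpha\le1/\bar d$ is below a threshold independent of the network size. We prove that the mean square error per agent after $t$ steps is at most $C(\alpha+\sigma^2\alpha^2t)$, where $C$ depends neither on time nor on the number of agents. No connectivity or asymptotic stability is assumed, and both terms are sharp in the worst case. Without balance, four agents with a switching mean topology can leave their averaged model within $O(\alpha^{-1}\log\alpha^{-1})$ steps.

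The proof rests on a general fact about monotone flow networks. If the curvature of each flow is bounded by a multiple of its slope, then the solution map has a bounded second derivative in $\ell_1$, uniformly over graphs and horizons. This fact also gives size-independent error bounds for job-conserving load balancing on time-varying digraphs of bounded mean degree, in a model without delays or clipping of queues at zero.

## I. Introduction

Distributed averaging underlies many algorithms for coordination, estimation and resource sharing in networks [2]. When links fail and measurements are noisy, such algorithms are usually analyzed by replacing the random quantities with their means. This is known as the method of averaged models, the ODE method, or the fluid limit [3]–[5].

Amelina, Fradkov, Jiang and Vergados [1] applied the method to local voting with nonlinear agents, random topology, noise, delays and a nonvanishing step size $\alpha$. In terms of the slow time $\tau=\alpha t$, their mean square error bounds have the form $C_1e^{C_2\tau}\alpha$ without delays and $c_1\tau e^{c_2\tau^2}\alpha$ with delays. The constants depend on the number of agents $n$. These bounds certify the model only while $\tau=O(\log\alpha^{-1})$. A ring of $n$ agents needs a time of order $n^2$ to agree, so the resulting consensus conditions require a step size that is exponentially small in $n$.

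*We ask for how long, and for how large a network, the averaged model of nonlinear agents remains accurate.*

For nonlinear systems, two approaches prevail. Finite-horizon estimates, including those for large heterogeneous networks [6], [7], propagate the error by Gronwall's inequality and contain an exponential factor. Estimates that are uniform in time rely on relaxation of the averaged system. They use an exponentially stable attractor [8], [9], contractivity together with connectivity [10], or the spectral gap of a diffusion on a torus [11]. In a consensus network, however, the equilibria form a continuum, and the relaxation rate may vanish as the network grows.

For linear agents more is known. The work closest to ours is that of Frasca and Hendrickx [12]. For linear randomized averaging that preserves the average in expectation, they bound the deviation of the network average at all times, without spectral information. Their idea is that the noise caused by random links is paid for by the decrease of disagreement, and we use it in our energy estimate. For nonlinear agents an energy estimate is not enough, because every centered perturbation also produces a bias, whose later evolution must be controlled.

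The contributions are as follows.

First, we consider monotone compartmental maps whose flows have curvature at most $\kappa$ times their slope. We show that any composition of such maps has second derivative at most $2\kappa$ in $\ell_1$ (Theorem 1). This yields an averaging theorem in which the error is controlled by the total variance of the perturbations (Theorem 2).

Second, we prove the bound stated in the abstract for balanced networks of nonlinear agents, together with a bias bound of the same order (Theorem 3). Without measurement noise, the averaged model is accurate for all time. With noise, it is accurate up to slow times of order $1/(\sigma^2\alpha)$, and this horizon is optimal in general. To our knowledge, no earlier bound for nonlinear agents is free of both the Gronwall factor and a relaxation rate.

Third, we examine the balance condition. Linear agents do not need it (Theorem 4). For nonlinear agents with a switching mean topology, it cannot be dropped (Theorem 5). Finally, we apply the general theorem to job-conserving load balancing, including a rule that moves whole jobs (Theorem 6).

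Several ingredients are classical. Monotone conservative maps are nonexpansive in $\ell_1$ [13], [14]. Replacing random increments one at a time is Lindeberg's device, and the same telescoping along the averaged flow appears in [9]. The functional behind Theorem 1 resembles the interaction functionals of Glimm [15] and of Bianchini and Bressan [16]. Its monotonicity is a discrete form of Tanaka's formula [17].

Section II describes the model. Section III states the main results. Section IV treats load balancing, and Section V concludes.

## II. Preliminaries

### A. Concepts of Graph Theory and Notation

Let $N=\{1,\dots,n\}$ be the set of agents. A nonnegative matrix $[b^{ij}]$ with zero diagonal defines a weighted digraph in which $i$ listens to $j$ when $b^{ij}>0$. The digraph is *balanced* if $\sum_jb^{ij}=\sum_jb^{ji}$ for every $i$.

Superscripts index agents and subscripts index time. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms, $e_i$ for the unit vectors, and $\underline1$ for the vector of ones. For a matrix, $\|\cdot\|_1$ is the operator norm on $\ell_1$. The first two derivatives of a map $\Phi$ are $D\Phi$ and $D^2\Phi$.

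A constant $K\ge1$ is fixed throughout. The symbols $C$ and $\alpha_0$ denote positive constants that depend **only on $K$** and may change from line to line.

### B. Problem Statement

*1) The network model.* As in [1], the states $x_t^i\in\mathbb R$ evolve by
$$x_{t+1}^i=x_t^i+f^i(x_t^i,u_t^i),\qquad t=0,1,\dots\tag{1}$$
The initial values $x_t^i$, $-\bar d\le t\le0$, are deterministic. Units are chosen so that they lie in $[-1,1]$.

*2) The local voting protocol.* The controls are
$$u_t^i=\alpha_t\sum_{j\ne i}b_t^{ij}\big(x^j_{t-d_t^{ij}}+w_t^{ij}-x_t^i-w_t^{ii}\big).\tag{2}$$
Here $0<\alpha_t\le\bar\alpha$ are deterministic step sizes, $w_t^{ij}$ are noises, and $d_t^{ij}\in\{0,\dots,\bar d\}$ are delays. The weights $b_t^{ij}\ge0$ are random, and an absent link has weight zero.

*3) The averaged model.* Put $a_t^{ijk}=\alpha_t\,\mathrm Eb_t^{ij}\,\mathrm P(d_t^{ij}=k)$ for $j\ne i$, and $a_t^{iik}=0$. Define
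$$\beta_t^i=\sum_{j,k}a_t^{ijk},\qquad \bar u_t^i(x)=\sum_{j,k}a_t^{ijk}\,(x^j_{t-k}-x^i_t).\tag{3}$$
The discrete averaged model of [1] has the same initial values as (1) and evolves by
$$z_{t+1}^i=z_t^i+f^i\big(z_t^i,\bar u_t^i(z)\big).\tag{4}$$
Our problem is to bound $x_t-z_t$.

### C. Preliminary Results

Let $S$ be a finite set of compartments, and let the extra symbol $\circ$ stand for the outside. For $k\in S$ and $l\in S\cup\{\circ\}$ with $l\ne k$, let the *flow* $F^{kl}$ be a $C^2$ function of $(y^k,y^l)$. Flows to $\circ$ depend on $y^k$ only, and $F^{\circ k}=0$. Given constants $c^k$, define $\Psi:\mathbb R^S\to\mathbb R^S$ by
$$\Psi^k(y)=y^k+c^k+\sum_{l\ne k}\big(F^{lk}(y)-F^{kl}(y)\big).\tag{5}$$
Set
$$p^{kl}=\partial_kF^{kl}-\partial_kF^{lk}\quad(l\ne k),\qquad p^{kk}=1-\sum_{l\ne k}p^{kl}.\tag{6}$$
In (5) and (6), the index $l$ ranges over $S\cup\{\circ\}$.

**Definition 1.** The map $\Psi$ is *$\kappa$-regular* if the following hold at every $y$.

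- **C1.** $\partial_kF^{kl}\ge0$ and $\partial_lF^{kl}\le0$.
- **C2.** $p^{kk}\ge0$. Moreover, $p^{kk}\ge1/2$ if some non-affine flow depends on $y^k$.
- **C3.** For every $h\in\mathbb R^S$,
$$|D^2F^{kl}[h,h]|\le\kappa\big(\partial_kF^{kl}\,(h^k)^2-\partial_lF^{kl}\,(h^l)^2\big).\tag{7}$$
The last term is zero when $l=\circ$.

For a flow that depends only on its source, C3 reads $|F''|\le\kappa F'$. The next lemma is standard [13], [14].

**Lemma 1.** If $\Psi$ is $\kappa$-regular, then $\partial_k\Psi^l=p^{kl}\ge0$ and $\|D\Psi\|_1=\max_k(1-p^{k\circ})\le1$. In particular, compositions of such maps are nonexpansive in $\ell_1$.

*Proof.* Differentiate (5). By C1, C2 and (6), the numbers $p^{kl}$, $l\in S\cup\{\circ\}$, are nonnegative and sum to one. ∎

## III. Main Results

The proofs of the theorems and of Corollary 2 are given in the Appendices.

### A. Main Assumptions

**A1.** The functions $f^i$ are measurable. There are $C^1$ gains $g^i$ with $K^{-1}\le g^i\le K$ such that
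$$|f^i(x,u)|\le K|u|,\qquad |(g^i)'(x)|\le\frac K{1+|x|},\qquad |f^i(x,u)-g^i(x)u|\le\frac{Ku^2}{1+|x|}.\tag{8}$$

The agents may all be different, and their nonlinearity need not be small. For example, with a suitable $K$ one may take $f^i=g^i(x)u$ for any smooth positive $g^i$ that is constant near $+\infty$ and near $-\infty$.

**A2.** All weights, delays and noises are mutually independent. Their laws may depend on time. The noises are centered with variance at most $\sigma^2$, and
$$\sum_j\mathrm Eb_t^{ij}\le K,\qquad \mathrm E(b_t^{ij})^2\le K\,\mathrm Eb_t^{ij}.\tag{9}$$

Condition (9) allows unbounded weights, as well as links that appear with arbitrarily small probability.

**A3 (balance).** There are constants $\pi^i\in[1,\rho]$ such that
$$\sum_{i,k}\pi^ia_{t+k}^{ijk}=\pi^j\beta_t^j\qquad\text{for all }j\in N,\ t\ge0.\tag{10}$$

Thus the total weight that the other agents will give to $x_t^j$ equals the weight that $j$ gives to them at time $t$. There are two principal cases.

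- There are no delays and each mean digraph $[\mathrm Eb_t^{ij}]$ is balanced. Then $\rho=1$. The digraphs and step sizes may vary arbitrarily, and the digraphs may be disconnected.
- The step size and the laws of the weights and delays are constant in time. If the mean digraph is balanced, then $\rho=1$ for any delay distributions. If it is only strongly connected, then A3 holds with $\pi$ a positive left null vector of its Laplacian and $\rho=\max_i\pi^i/\min_i\pi^i$.

### B. Averaging of Compartmental Systems

The results of this subsection use only Definition 1.

**Theorem 1.** If $\Psi_0,\dots,\Psi_{T-1}$ are $\kappa$-regular and $\Phi=\Psi_{T-1}\circ\dots\circ\Psi_0$, **then** for all $y,h\in\mathbb R^S$,
$$\|D^2\Phi(y)[h,h]\|_1\le2\kappa\,\|D\Phi(y)\|_1\,\|h\|_1^2\le2\kappa\|h\|_1^2.\tag{11}$$

The chain rule and Lemma 1 alone give a bound that grows with $T$. To see why (11) does not, regard the first derivative as the law of a particle that moves with the probabilities $p^{kl}$. The second derivative is controlled by the occasions on which two independent particles share a compartment and then separate. Each separation counts in proportion to how much it changes the particles' expected final payoffs, and the sum of these changes is bounded.

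Now consider the perturbed and unperturbed recursions
$$y_{s+1}=\Psi_s(y_s)+\sum_\nu\xi_s^\nu+r_s,\qquad \bar y_{s+1}=\Psi_s(\bar y_s),\qquad \bar y_0=y_0,\tag{12}$$
where the maps $\Psi_s$ are deterministic. For a filtration $(\mathcal F_s)$, let $y_0$ be $\mathcal F_0$-measurable and let $\xi_s^\nu$ and $r_s$ be $\mathcal F_{s+1}$-measurable. Suppose that, given $\mathcal F_s$, the finitely many vectors $\xi_s^\nu$ are independent and centered. Put
$$\theta_{s,t}=\sup_y\|D(\Psi_{t-1}\circ\dots\circ\Psi_{s+1})(y)\|_1,$$
where an empty composition is the identity. Assume that the following sums are finite:
$$V_t=\sum_{s<t}\theta_{s,t}\sum_\nu\mathrm E\|\xi_s^\nu\|_1^2,\qquad V_t^*=\sum_{s<t}\sum_\nu\mathrm E\|\xi_s^\nu\|_1^2,\qquad U_t=\sum_{s<t}\mathrm E\|r_s\|_1.$$

**Theorem 2.** If all $\Psi_s$ are $\kappa$-regular, **then** $V_t\le V_t^*$ and $y_t-\bar y_t=M_t+R_t$, where
$$\mathrm EM_t=0,\qquad \mathrm E\|M_t\|_2^2\le V_t,\qquad \mathrm E\|R_t\|_1\le\kappa V_t+U_t.\tag{13}$$
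In addition, for $T\ge1$,
$$\mathrm E\max_{t\le T}\|y_t-\bar y_t\|_1\le(1+\log_2T)\Big(\sqrt{|S|V_T^*}+\kappa V_T^*+U_T\Big).\tag{14}$$

### C. Nonlinear Agents with Noise and Delay in Measurement

Define
$$v_t=\bar\alpha(1+\bar\alpha\bar d)+\sigma^2\sum_{s<t}\alpha_s^2.\tag{15}$$

**Theorem 3.** If A1–A3 hold and $\bar\alpha\le\alpha_0$, **then** for every $n$ and every $t$,
$$\frac1n\,\mathrm E\|x_t-z_t\|_2^2\le C\rho^2v_t,\tag{16}$$
$$\frac1n\,\|\mathrm Ex_t-z_t\|_1\le C\rho^2v_t.\tag{17}$$
In addition, for $T\ge1$,
$$\frac1n\,\mathrm E\max_{t\le T}\|x_t-z_t\|_1\le C\rho^2\log(2T)\Big(\sqrt{(1+\bar d)v_T}+v_T\Big).\tag{18}$$

The bounds (16) and (17) are uniform in time if $\sigma=0$ or if $\sum_s\alpha_s^2<\infty$.

The inequality $(a+b)^2\le2a^2+2b^2$ turns (16) into a condition for approximate consensus, measured by the average residual used in [1].

**Corollary 1.** Let A1–A3 hold with a constant step size $\alpha\le\alpha_0$ and $\alpha\bar d\le1$. Suppose that $n^{-1}\|z_t-x^\star\underline1\|_2^2\le\varepsilon/4$ at the slow time $\tau=\alpha t$. If, with $C$ from (16),
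$$\alpha\le\frac{\varepsilon}{4C\rho^2(2+\sigma^2\tau)},$$
**then** $n^{-1}\mathrm E\|x_t-x^\star\underline1\|_2^2\le\varepsilon$.

The admissible step size is therefore inversely proportional to the consensus time, rather than exponentially small in it. Without measurement noise, it does not depend on that time at all. To obtain the accuracy $\varepsilon$ for each agent separately, apply the corollary with $\varepsilon/n$.

The continuous averaged model costs one additional term. Let $\tau_t=\sum_{s<t}\alpha_s$, and let $\hat z$ solve
$$\frac{d\hat z^i}{d\tau}=g^i(\hat z^i)\sum_j\mathrm Eb_t^{ij}\,(\hat z^j-\hat z^i)\quad\text{for }\tau_t\le\tau<\tau_{t+1},\qquad \hat z(0)=x_0.\tag{19}$$

**Corollary 2.** If the conditions of Theorem 3 hold with $\bar d=0$, **then**
$$\frac1n\,\mathrm E\|x_t-\hat z(\tau_t)\|_2^2\le C\rho^2\big(v_t+\bar\alpha\sqrt{\tau_t}\big).$$

### D. Sharpness and the Role of Balance

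The terms $\bar\alpha$ and $\sigma^2\sum\alpha_s^2$ in (16) are both necessary. Take two agents with $f^i=u$, no delays, $x_0=(1,-1)$ and a constant step size $\alpha\le1/4$. Let each weight equal $0$ or $2$ with equal probability, and let the noises have variance $\sigma^2$.

The sum $x_t^1+x_t^2$ is a martingale whose increments have conditional variance $2\alpha^2(x_t^1-x_t^2)^2+8\alpha^2\sigma^2$. Also, $\mathrm E(x_t^1-x_t^2)=2(1-2\alpha)^t$ and $z_t^1+z_t^2=0$. Hence, for $t\ge1/\alpha$,
$$\tfrac12\mathrm E\|x_t-z_t\|_2^2\ge\tfrac14\mathrm E(x_t^1+x_t^2)^2\ge2\alpha^2\sum_{s<t}(1-2\alpha)^{2s}+2\sigma^2\alpha^2t\ge\tfrac14v_t.$$

For linear agents, a pointwise version of the argument in [12] removes the balance condition.

**Theorem 4.** If $f^i(x,u)=u$ for all $i$, A2 holds and $\bar\alpha\le\alpha_0$, **then** for all $i$ and $t$,
$$\mathrm E(x_t^i-z_t^i)^2\le C\Big(\bar\alpha+\sigma^2\sum_{s<t}\alpha_s^2\Big).$$

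With nonlinear agents and no balance, the error can grow exponentially.

**Theorem 5.** There exist constants $K,c,C',\alpha_1>0$ and four agents satisfying A1 with the following property. For every constant step size $\alpha\le\alpha_1$, there are initial values and weights satisfying A2, with periodic means and $\sigma=\bar d=0$, such that
$$\mathrm E\|x_t-z_t\|_2^2\ge c\qquad\text{for some }t\text{ with }\alpha t\le C'\log\alpha^{-1}.$$

## IV. The Load Balancing Problem

### A. Problem Statement

In [1], load balancing is reduced to consensus on the ratios of queue length to productivity, and conservation of jobs is assumed. Here we model the transfers explicitly. Jobs are then conserved automatically, so no balance condition is needed.

Agent $i$ holds an amount of work $q_t^i$ and has load $\varphi^i(q_t^i)$. Let $\alpha$ be the size of a job. The one-way link from $i$ to $j$ is available when the variable $b_t^{ij}\in\{0,1\}$ equals one, and we write $\bar b_t^{ij}=\mathrm Eb_t^{ij}$. For a measurable voting function $\chi:\mathbb R\to[0,1]$, agent $i$ sends to agent $j$ the amount
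$$u_t^{ij}=\alpha\,b_t^{ij}\,\chi\big(\varphi^i(q_t^i)-\varphi^j(q_t^j)+w_t^{ij}\big).\tag{20}$$
The queues start from deterministic values and evolve by
$$q_{t+1}^i=q_t^i+\alpha\big(\lambda_t^i-\mu^i(q_t^i)+\zeta_t^i\big)+\sum_{j\ne i}(u_t^{ji}-u_t^{ij}).\tag{21}$$
Here $\lambda_t^i$ is a deterministic arrival rate, $\mu^i$ is the service rate, and $\zeta_t^i$ is the fluctuation of arrivals and service. As in [1], the queues are not clipped at zero. Measurements in this section are not delayed.

### B. Control and Analysis

Let the noises $w_t^{ij}$ have a common law, and put $\bar\chi(v)=\mathrm E\chi(v+w_t^{ij})$. The averaged model $\bar q_t$ is obtained from (20) and (21) by replacing $b_t^{ij}$ with $\bar b_t^{ij}$, replacing $\chi(\cdot+w_t^{ij})$ with $\bar\chi$, and deleting $\zeta_t^i$. We assume the following.

**B1.** Given the past, the variables $b_t^{ij}$, $w_t^{ij}$ and $\zeta_t^i$ are independent. The first two have their prescribed laws, and $\zeta_t^i$ is centered with variance at most $K$. Also, $\sum_j(\bar b_t^{ij}+\bar b_t^{ji})\le K$.

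**B2.** Each function $G$ among $\bar\chi,\varphi^i,\mu^i$ is $C^2$ and satisfies $0\le G'\le K$ and $|G''|\le KG'$. Moreover, $(\mu^i)'\ge\gamma$ for some $\gamma\ge0$.

Constant productivities $p^i\ge1/K$ correspond to $\varphi^i(q)=q/p^i$, $\mu^i\equiv p^i$ and $\gamma=0$.

The function $\chi$ itself need not be continuous. The rule "send one job if the neighbor appears less loaded" has $\chi=\mathbf 1_{(0,\infty)}$. With standard logistic noise, $\bar\chi''=\bar\chi'(1-2\bar\chi)$, so $\bar\chi$ satisfies B2.

**Theorem 6.** Let B1 and B2 hold, let $\alpha\le\alpha_0$, and put $\tilde v_t=\alpha\min\{\alpha t,1/\gamma\}$, with $1/0=\infty$. **Then** for every $n$ and every $t$,
$$\frac1n\mathrm E\|q_t-\bar q_t\|_1\le C\big(\sqrt{\tilde v_t}+\tilde v_t\big),\qquad \frac1n\|\mathrm Eq_t-\bar q_t\|_1\le C\tilde v_t.$$

For $\gamma=0$, the averaged model is accurate up to slow times of order $1/\alpha$. This cannot be improved in general, since the error of an isolated agent with a constant service rate is a random walk. For $\gamma>0$, the model is accurate for all time as soon as $\alpha$ is small compared with $\gamma$.

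## V. Conclusion

Under A1–A3, the mean square error per agent of the discrete averaged model is $O(\alpha+\sigma^2\alpha^2t)$ for a small constant step size with $\alpha\bar d\le1$. The constant depends only on $K$ and $\rho$. The underlying second-derivative bound holds for every $\kappa$-regular compartmental system, and it also covers job-conserving load balancing on directed switching networks.

Three questions remain open here. The first is whether the decay of the nonlinearity in A1 can be dropped. The second is whether the term $\bar\alpha\sqrt{\tau_t}$ in Corollary 2 is necessary. The third is the optimal dependence on $\rho$.

## Appendix A. Proof of Theorem 1

Let $y_0=y$ and $y_{t+1}=\Psi_t(y_t)$. Let $P_t=[p_t^{kl}(y_t)]$ be the stochastic matrix on $S\cup\{\circ\}$ given by (6), with $\circ$ absorbing.

Fix a column vector $\psi$ with $|\psi^k|\le1$ and $\psi^\circ=0$. Regard $h$ and its entrywise absolute value $|h|$ as row vectors that vanish at $\circ$. Define
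$$\psi_t=P_t\cdots P_{T-1}\psi,\qquad h_t=hP_0\cdots P_{t-1},\qquad m_t=|h|P_0\cdots P_{t-1}.$$
Then $\psi_T=\psi$, $\psi_t^\circ=0$ and $|h_t^k|\le m_t^k$. By Lemma 1, the restriction of $h_t$ to $S$ is the derivative of $y_t$ in the direction $h$.

The second derivative $y_t''$ in this direction satisfies $y_0''=0$ and
$$y_{t+1}''=D\Psi_t\,y_t''+D^2\Psi_t[h_t,h_t].$$
Also, $\langle\psi_{t+1},D\Psi_t\,v\rangle=\langle\psi_t,v\rangle$ for every $v\in\mathbb R^S$. Using (5), we obtain
$$\langle\psi,D^2\Phi[h,h]\rangle=\sum_{t<T}I_t,\qquad I_t=\sum_{k\in S}\sum_{l\ne k}(\psi_{t+1}^l-\psi_{t+1}^k)\,D^2F_t^{kl}[h_t,h_t].$$

Only non-affine flows contribute to $I_t$. Let $S_t$ be the set of compartments on which some non-affine flow of $\Psi_t$ depends. Apply (7) to these flows and collect the coefficient of $(h_t^k)^2$. By C1 and (6),
$$|I_t|\le\kappa\sum_{k\in S_t}(m_t^k)^2\sum_lp_t^{kl}\,|\psi_{t+1}^l-\psi_{t+1}^k|.\tag{22}$$

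Introduce the interaction functional
$$Q_t=\sum_{k,k'\in S\cup\{\circ\}}m_t^km_t^{k'}\,|\psi_t^k-\psi_t^{k'}|.$$
Since $m_{t+1}=m_tP_t$, we have $Q_{t+1}-Q_t=\sum_{k,k'}m_t^km_t^{k'}J_t^{kk'}$, where
$$J_t^{kk'}=\sum_{l,l'}p_t^{kl}p_t^{k'l'}|\psi_{t+1}^l-\psi_{t+1}^{l'}|-|\psi_t^k-\psi_t^{k'}|.$$
Because $\psi_t=P_t\psi_{t+1}$, the triangle inequality gives $J_t^{kk'}\ge0$.

For $k=k'$, the subtracted term vanishes. Keeping only the summands with $l=k$ or $l'=k$, we get
$$J_t^{kk}\ge2p_t^{kk}\sum_lp_t^{kl}|\psi_{t+1}^l-\psi_{t+1}^k|.$$
By C2, $2p_t^{kk}\ge1$ for $k\in S_t$. Therefore (22) gives $|I_t|\le\kappa(Q_{t+1}-Q_t)$. Summing over $t$,
$$|\langle\psi,D^2\Phi[h,h]\rangle|\le\kappa Q_T\le2\kappa\Big(\sum_{k\in S\cup\{\circ\}}m_T^k\Big)\Big(\sum_{k\in S}m_T^k\Big).$$
The first sum equals $\|h\|_1$, and the second is at most $\|D\Phi(y)\|_1\|h\|_1$. Maximizing over $\psi$ and using Lemma 1 proves (11). ∎

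## Appendix B. Proof of Theorem 2

Lemma 1 gives $\theta_{s,t}\le1$, so $V_t\le V_t^*$.

Fix $t$ and put $\Phi_s=\Psi_{t-1}\circ\dots\circ\Psi_{s+1}$. Telescoping gives
$$y_t-\bar y_t=\sum_{s<t}\big[\Phi_s(y_{s+1})-\Phi_s(\Psi_s(y_s))\big].$$
We pass from $\Psi_s(y_s)$ to $y_{s+1}$ by adding the vectors $\xi_s^\nu$ one at a time and adding $r_s$ last. Let $\eta_s^\nu=\Psi_s(y_s)+\sum_{\nu'<\nu}\xi_s^{\nu'}$. By Taylor's formula and Theorem 1,
$$\|\Phi_s(\eta_s^\nu+\xi_s^\nu)-\Phi_s(\eta_s^\nu)-D\Phi_s(\eta_s^\nu)\xi_s^\nu\|_1\le\kappa\theta_{s,t}\|\xi_s^\nu\|_1^2.$$
Adding $r_s$ changes the value of $\Phi_s$ by at most $\|r_s\|_1$ in $\ell_1$.

Set
$$M_t=\sum_{s<t}\sum_\nu D\Phi_s(\eta_s^\nu)\xi_s^\nu,\qquad R_t=y_t-\bar y_t-M_t.$$
The bound on $R_t$ follows from the preceding estimates. In the lexicographic order of $(s,\nu)$, the terms of $M_t$ are martingale differences. Each satisfies
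$$\|D\Phi_s(\eta_s^\nu)\xi_s^\nu\|_2\le\|D\Phi_s(\eta_s^\nu)\xi_s^\nu\|_1\le\theta_{s,t}\|\xi_s^\nu\|_1.$$
Orthogonality and $\theta_{s,t}^2\le\theta_{s,t}$ complete the proof of (13).

For an integer interval $I=[a,b)$, let $\delta_I=\|y_b-\Psi_{b-1}\circ\dots\circ\Psi_a(y_a)\|_1$. Applying (13) from time $a$ gives $\delta_I\le|S|^{1/2}\|M_I\|_2+\|R_I\|_1$, where the moments of $M_I$ and $R_I$ are bounded by the corresponding sums over $s\in I$.

The dyadic intervals of one fixed length in $[0,T)$ are disjoint. Taking the maximum over them,
$$\mathrm E\max_I\delta_I\le\Big(|S|\sum_I\mathrm E\|M_I\|_2^2\Big)^{1/2}+\sum_I\mathrm E\|R_I\|_1\le\sqrt{|S|V_T^*}+\kappa V_T^*+U_T.$$
Every interval $[0,t)$ is a disjoint union of dyadic intervals of distinct lengths. By Lemma 1, $\|y_t-\bar y_t\|_1$ is at most the sum of the corresponding $\delta_I$. There are at most $1+\log_2T$ lengths, and (14) follows. ∎

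## Appendix C. Proof of Theorem 3

Let $\mathcal F_t$ be generated by the random inputs before time $t$, and let $\Pi=\sum_i\pi^i\le\rho n$. We first bound the total energy of the controls.

**Proposition 1.** If A1–A3 hold and $\bar\alpha\le\alpha_0$, then
$$\mathcal E_t:=\sum_{s<t}\sum_i\pi^i\,\mathrm E(u_s^i)^2\le C\Pi v_t,\qquad \sum_i\pi^i\,\mathrm E(|x_t^i|-1)_+^2\le C\Pi v_t.$$
The same bounds hold for $z$ and its controls $\bar u(z)$.

*Proof.* Put $\Gamma_t^i=\sum_{j,k}a_t^{ijk}(x_{t-k}^j-x_t^i)^2$. By A2, $\mathrm E[u_t^i\mid\mathcal F_t]=\bar u_t^i(x)$.

For $B=\sum_jb_t^{ij}$, independence and (9) give $\mathrm E[b_t^{ij}B]\le2K\,\mathrm Eb_t^{ij}$. By the Cauchy–Schwarz inequality,
$$(u_t^i)^2\le\alpha_t^2B\sum_jb_t^{ij}\big(x^j_{t-d_t^{ij}}-x_t^i+w_t^{ij}-w_t^{ii}\big)^2.$$
Consequently,
$$\mathrm E[(u_t^i)^2\mid\mathcal F_t]\le2K\bar\alpha\,\Gamma_t^i+4K^2\sigma^2\alpha_t^2.\tag{23}$$
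Since $|f^i|\le K|u|$, induction shows that all states and controls have finite second moments.

Let $W(x)$ be either $x^2/2$ or $(|x|-1)_+^2/2$, and define
$$H^i(x)=\int_0^x\frac{W'(v)}{g^i(v)}\,dv.$$
Then $W/K\le H^i\le KW$. The function $W'$ is 1-Lipschitz and $|W'(x)|\le|x|$, so by A1 the derivative $(H^i)'$ is Lipschitz with constant $K+K^3$. Using (8) again,
$$H^i\big(x+f^i(x,u)\big)\le H^i(x)+W'(x)u+C_1u^2,\tag{24}$$
where $C_1$ depends only on $K$.

By convexity,
$$W'(x_s^i)\,\bar u_s^i(x)\le\sum_{j,k}a_s^{ijk}\big(W(x_{s-k}^j)-W(x_s^i)\big)-\tfrac{\iota}{2}\Gamma_s^i,\tag{25}$$
where $\iota=1$ for the first choice of $W$ and $\iota=0$ for the second.

Multiply (25) by $\pi^i$ and sum over $i$ and $s<t$. For $0\le s'<t$, the total positive coefficient of $W(x_{s'}^j)$ is at most $\sum_{i,k}\pi^ia_{s'+k}^{ijk}$. By A3 this equals $\pi^j\beta_{s'}^j$, which is the coefficient with which $W(x_{s'}^j)$ is subtracted. Since $W\ge0$, these terms have a nonpositive sum.

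The remaining terms have $s-k<0$, which requires $s<\bar d$. Since $\beta_s^i\le K\bar\alpha$, they contribute at most $K\bar\alpha\bar d\,\Pi\,W(1)$.

Write $\mathcal G_t=\sum_{s<t}\sum_i\pi^i\mathrm E\Gamma_s^i$. Taking expectations in (24) and summing now gives
$$\sum_i\pi^i\,\mathrm EH^i(x_t^i)+\tfrac\iota2\mathcal G_t\le K\,W(1)\,\Pi(1+\bar\alpha\bar d)+C_1\mathcal E_t.\tag{26}$$
The first choice of $W$ yields $\mathcal G_t\le K\Pi(1+\bar\alpha\bar d)+2C_1\mathcal E_t$. On the other hand, (23) yields
$$\mathcal E_t\le2K\bar\alpha\,\mathcal G_t+4K^2\sigma^2\Pi\sum_{s<t}\alpha_s^2.$$
If $\bar\alpha\le1/(8KC_1)$, these two inequalities imply $\mathcal E_t\le C\Pi v_t$. For the second choice, $W(1)=0$, and (26) gives the second assertion.

For $z$, the Cauchy–Schwarz inequality gives $(\bar u_t^i)^2\le\beta_t^i\Gamma_t^i\le K\bar\alpha\Gamma_t^i$, with both sides evaluated along $z$. Thus (23) holds, and the same proof applies. ∎

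*Step 1: change of coordinates.* Let $Y^i(x)=\int_0^xdv/g^i(v)$, and let $X^i$ be its inverse. Then
$$(X^i)'=g^i\circ X^i,\qquad |(X^i)''|\le K(X^i)',\qquad |(Y^i)''|\le K^3.$$
By Taylor's formula and (8),
$$Y^i(x_{t+1}^i)=Y^i(x_t^i)+u_t^i+\varrho_t^i,\qquad |\varrho_t^i|\le C(u_t^i)^2.\tag{27}$$

*Step 2: delays as mass in transit.* Take the compartments $(i,k)$ with $i\in N$ and $0\le k\le\bar d$. Identify $(i,0)$ with agent $i$. Define their contents by
$$y_t^{(i,0)}=\pi^iY^i(x_t^i),\qquad y_t^{(i,k)}=\pi^i\sum_j\sum_{l=k}^{\bar d}a_{t+k-1}^{ijl}\,x^j_{t+k-1-l}\quad(k\ge1).$$
Let $\Psi_t$ be the map (5) with zero constants and the following flows:

- from agent $j$ to $(i,k)$, for $i\ne j$ and $0\le k\le\bar d$, the flow $\pi^ia_{t+k}^{ijk}\,X^j(y^{(j,0)}/\pi^j)$;
- from $(i,k)$ to $(i,k-1)$, for $k\ge1$, the flow $y^{(i,k)}$.

Each flow is a nondecreasing function of its source alone, so C1 holds. Since $\pi^j\ge1$, C3 holds with $\kappa=K$.

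By A3, the total outflow from agent $j$ is $\pi^j\beta_t^jX^j(y^{(j,0)}/\pi^j)$. Its derivative is at most $K^2\bar\alpha$, which is at most $1/2$ for small $\alpha_0$. A transit compartment has diagonal entry zero in (6), and no non-affine flow depends on its content. Hence C2 holds, and $\Psi_t$ is $K$-regular.

Set $y^{(i,\bar d+1)}=0$. Direct substitution gives, for $k\ge1$,
$$\Psi_t^{(i,k)}(y_t)=y_t^{(i,k+1)}+\pi^i\sum_ja_{t+k}^{ijk}x_t^j=y_{t+1}^{(i,k)}.$$
For the agents it gives
$$\Psi_t^{(i,0)}(y_t)=y_t^{(i,0)}-\pi^i\beta_t^ix_t^i+\pi^i\sum_ja_t^{ij0}x_t^j+y_t^{(i,1)}=y_t^{(i,0)}+\pi^i\bar u_t^i(x).$$
In view of (27), the process $y_t$ satisfies (12) with
$$\xi_t^i=\pi^i\big(u_t^i-\bar u_t^i(x)\big)e_{(i,0)},\qquad r_t=\sum_i\pi^i\varrho_t^i\,e_{(i,0)}.$$
By A2, the vectors $\xi_t^i$ are independent and centered given $\mathcal F_t$. Moreover, $V_t^*\le\rho\,\mathcal E_t$ and $U_t\le C\mathcal E_t$.

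*Step 3: comparison.* The same construction applied to $z$ satisfies (12) with $\xi=0$. It has the same maps and the same initial state, and hence the same unperturbed trajectory $\bar y_t$. Apply Theorem 2 to both processes, subtract, and use Proposition 1. This gives vectors $M$ and $R$ with
$$\pi^i\big(Y^i(x_t^i)-Y^i(z_t^i)\big)=M^i+R^i,\qquad \mathrm EM=0,\qquad \mathrm E\|M\|_2^2+\mathrm E\|R\|_1\le C\rho^2nv_t.\tag{28}$$

Let $\Delta^i=|x_t^i-z_t^i|$ and $\omega^i=(|x_t^i|-1)_++(|z_t^i|-1)_+$. Then $\Delta^i\le K|M^i|+K|R^i|$ and $\Delta^i\le2+\omega^i$. There are three cases.

- If $K|R^i|\le\Delta^i/2$, then $\Delta^i\le2K|M^i|$.
- If $\omega^i>1$, then $\Delta^i\le3\omega^i$.
- Otherwise, $\Delta^i\le3$ and $\Delta^i<2K|R^i|$.

In every case,
$$(\Delta^i)^2\le4K^2(M^i)^2+9(\omega^i)^2+6K|R^i|.$$
Summing over $i$ and using (28) and Proposition 1 proves (16).

Taylor's formula for $Y^i$ at $z_t^i$ gives
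$$\big|x_t^i-z_t^i-g^i(z_t^i)(M^i+R^i)/\pi^i\big|\le C(\Delta^i)^2.$$
Since $z_t$ is deterministic and $\mathrm EM=0$, the bound (17) follows from (16) and (28).

Finally, apply (14) to both processes with $|S|=n(1+\bar d)$. Since $\Delta^i\le K\pi^i|Y^i(x_t^i)-Y^i(z_t^i)|$, we obtain (18). ∎

## Appendix D. Proof of Corollary 2

The cube $[-1,1]^n$ is invariant for (19). Let $\hat u^i(\tau)=\sum_j\mathrm Eb_t^{ij}(\hat z^j-\hat z^i)$ on $[\tau_t,\tau_{t+1})$. Take $H^i$ from Appendix C with $W=x^2/2$. By A3 and the Cauchy–Schwarz inequality,
$$\frac d{d\tau}\sum_i\pi^iH^i(\hat z^i)=-\frac12\sum_{i,j}\pi^i\,\mathrm Eb_t^{ij}(\hat z^j-\hat z^i)^2\le-\frac1{2K}\sum_i\pi^i(\hat u^i)^2.$$
Hence $\int_0^{\tau_t}\sum_i\pi^i(\hat u^i)^2\,d\tau\le C\Pi$, and therefore
$$\int_0^{\tau_t}\sum_i\pi^i|\hat u^i|\,d\tau\le C\Pi\sqrt{\tau_t}.$$

The vector with entries $\hat y_t^i=\pi^iY^i(\hat z^i(\tau_t))$ satisfies $\hat y_{t+1}=\Psi_t(\hat y_t)+r_t$, where
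$$r_t^i=\pi^i\int_{\tau_t}^{\tau_{t+1}}\big(\hat u^i(\tau)-\hat u^i(\tau_t)\big)\,d\tau.$$
On this interval, $\hat z^j$ varies by at most $K\int_{\tau_t}^{\tau_{t+1}}|\hat u^j|\,d\tau$. By (9) and A3,
$$\|r_t\|_1\le2K^2\bar\alpha\int_{\tau_t}^{\tau_{t+1}}\sum_j\pi^j|\hat u^j|\,d\tau.$$
Thus $\sum_{s<t}\|r_s\|_1\le C\Pi\bar\alpha\sqrt{\tau_t}$. Repeating Step 3 of Appendix C with $\hat z(\tau_t)$ in place of $z_t$ proves the claim. ∎

## Appendix E. Proof of Theorem 4

For an array $X=(X_s^j)_{s\le t}$, put $(A_tX)^i=X_t^i+\bar u_t^i(X)$. Take $\alpha_0=1/(4K)$ and $\lambda=4K\bar\alpha\le1$. Since $\beta_t^i\le1/2$, each $(A_tX)^i$ is a convex combination of entries of $X$. Also, $z_{t+1}=A_tz$ and $z_t=\mathrm Ex_t$.

Below, squares and inequalities are understood entrywise. We have
$$A_t(x^2)-(A_tx)^2=\Gamma_t-\bar u_t(x)^2\ge\Gamma_t/2.$$
The bound (23) uses only A2. With $\epsilon_t=4K^2\sigma^2\alpha_t^2$, it gives
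$$\mathrm E[x_{t+1}^2\mid\mathcal F_t]\le(1-\lambda)(A_tx)^2+\lambda A_t(x^2)+\epsilon_t.$$

Let $\Sigma_s^j=\mathrm E(x_s^j-z_s^j)^2$. Jensen's inequality gives $\mathrm E(A_tx)^2\le z_{t+1}^2+A_t\Sigma$, while $\mathrm EA_t(x^2)=A_t(z^2)+A_t\Sigma$. Therefore
$$\Sigma_{t+1}+\lambda z_{t+1}^2\le A_t(\Sigma+\lambda z^2)+\epsilon_t.$$
The initial entries of $\Sigma+\lambda z^2$ are at most $\lambda$. By induction, $\Sigma_t^i\le\lambda+\sum_{s<t}\epsilon_s$. ∎

## Appendix F. Proof of Theorem 5

*The network.* Agents 1 and 2 are linear, listen to nobody, and stay at $1$ and $-1$. Agents 3 and 4 have $f^i=g^i(x)u$. The gain $g^3$ is smooth and positive, equals $(1+x)/(1-x)$ on $[-\frac12,\frac12]$, and is constant outside $[-1,1]$. The other gain is $g^4(x)=g^3(-x)$. Thus A1 holds for some $K\ge2$.

One period consists of four phases, each with a single link of weight one:

1. agent 3 listens to agent 1 for slow time $\log\frac32$;
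2. agent 4 listens to agent 3 for slow time $L$;
3. agent 4 listens to agent 2 for slow time $\log\frac32$;
4. agent 3 listens to agent 4 for slow time $L$.

A phase of slow duration $\ell$ takes $\lfloor\ell/\alpha\rfloor$ steps.

*The period map.* First consider the differential equation (19), with the states $(x^3,x^4)$ of agents 3 and 4 starting in $\mathcal B=[-0.3,-0.1]^2$. As long as these states stay in $[-\frac12,\frac12]$, phase 1 multiplies $1+x^3$ by $3/2$ and phase 3 multiplies $1-x^4$ by $3/2$.

Phases 2 and 4 have the form $\dot x=g(x)(a-x)$, where $a$ is constant during the phase. Here $x-a$ decays exponentially. The variation $\eta=\delta x-\delta a$ satisfies
$$\dot\eta=\big(-g(x)+g'(x)(a-x)\big)\eta+g'(x)(a-x)\,\delta a,$$
so it also tends to zero, uniformly for bounded data. Thus $x(L)\to a$ in $C^1$ as a function of $(x(0),a)$ when $L\to\infty$.

In this limit, the states of agents 3 and 4 stay in $[-0.425,0.35]$, which lies strictly inside $[-\frac12,\frac12]$. Hence the period map converges in $C^1(\mathcal B)$ to
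$$(x^3,x^4)\mapsto\big(\tfrac14+\tfrac94x^3,\ \tfrac14+\tfrac94x^3\big).$$
This affine map fixes the center of $\mathcal B$ and has eigenvalues $9/4$ and $0$. Since neither eigenvalue equals one, the fixed point persists under small $C^1$ perturbations.

The model (4) is Euler's scheme for (19), and this scheme converges in $C^1$ on bounded time intervals. We can therefore fix a large $L$, and then a small $\alpha_1$, so that for $\alpha\le\alpha_1$ the discrete period map $\mathcal P$ has two properties:

- it has a fixed point $z^*$ within $0.05$ of the center of $\mathcal B$;
- on $\mathcal B$, each entry of $D\mathcal P$ is within $0.05$ of the corresponding entry of $\begin{pmatrix}9/4&0\\9/4&0\end{pmatrix}$.

*The perturbation.* Start agents 3 and 4 at $z^*$. Keep all weights deterministic, except that $b_0^{31}$ equals $0$ or $2$ with equal probability. Then A2 holds, and the averaged model returns to $z^*$ after every period.

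On the event $b_0^{31}=2$, the first step multiplies $1+x^3$ by $1+2\alpha$ instead of $1+\alpha$. From time 1 onward, the stochastic system therefore follows the averaged trajectory started at $z^*+\delta$, where
$$\delta^3=\frac{\alpha\,(1+z^{*3})}{1+\alpha}\ge\frac\alpha2,\qquad \delta^4=0.$$

Suppose that $z^*+\delta\in\mathcal B$ and $|\delta^4|\le2|\delta^3|$. By the bound on $D\mathcal P$, the next displacement $\tilde\delta=\mathcal P(z^*+\delta)-z^*$ satisfies
$$|\tilde\delta^3|\ge2.1|\delta^3|,\qquad |\tilde\delta^4|\le2.4|\delta^3|\le2|\tilde\delta^3|.$$
So $|\delta^3|$ at least doubles in each period until the orbit of $\mathcal P$ leaves $\mathcal B$. This happens after $O(\log\alpha^{-1})$ periods, at a time $t$ that is deterministic on the event considered. At that time, $\|x_t-z_t\|_2\ge0.05$ with probability at least $1/2$. ∎

## Appendix G. Proof of Theorem 6

The averaged step is the map (5) on $S=N$ with $c^i=\alpha\lambda_t^i$ and
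$$F^{ij}=\alpha\bar b_t^{ij}\,\bar\chi\big(\varphi^i(q^i)-\varphi^j(q^j)\big),\qquad F^{i\circ}=\alpha\mu^i(q^i).$$
Condition C1 follows from B2. We also have $1-p^{ii}\le\alpha(K^3+K)\le1/2$ for small $\alpha_0$, which gives C2.

Write $\phi_i=(\varphi^i)'(q^i)\in[0,K]$. By B2,
$$\begin{aligned}|D^2F^{ij}[h,h]|&\le\alpha\bar b_t^{ij}\Big(|\bar\chi''|\,(\phi_ih^i-\phi_jh^j)^2+K\bar\chi'\,\big(\phi_i(h^i)^2+\phi_j(h^j)^2\big)\Big)\\&\le(2K^2+K)\,\alpha\bar b_t^{ij}\,\bar\chi'\,\big(\phi_i(h^i)^2+\phi_j(h^j)^2\big).\end{aligned}$$
Together with $|(\mu^i)''|\le K(\mu^i)'$, this shows that the map is $3K^2$-regular. Since $p^{i\circ}\ge\alpha\gamma$, Lemma 1 gives $\theta_{s,t}\le(1-\alpha\gamma)^{t-1-s}$.

The process (21) has the form (12) with $r=0$. Its perturbations are $(u_t^{ij}-F^{ij}(q_t))(e_j-e_i)$, one for each link, and $\alpha\zeta_t^ie_i$, one for each agent. By B1, they are conditionally independent and centered. Their expected squared $\ell_1$ norms are at most $4\alpha^2\bar b_t^{ij}$ and $K\alpha^2$, respectively. Hence
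$$V_t\le Cn\alpha^2\sum_{s<t}(1-\alpha\gamma)^{t-1-s}\le Cn\tilde v_t.$$
Both assertions now follow from (13) and the inequality $\|M_t\|_1\le\sqrt n\,\|M_t\|_2$. ∎
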